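\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\newenvironment{proof}{\noindent {\em {Proof:}}}{$\blacksquare$\vskip \belowdisplayskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Value of Targeting on a Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of targeting data to an advertiser in second price auctions is known not to be monotone in her budget, a cap on her expected spending. We ask when it is single-peaked. Suppose her value is independent of the highest competing bid and she has no other data. If the {\em logarithm} of that bid has a log-concave density, then the value of every data source is single-peaked in the budget. For continuous bid densities we give a necessary and sufficient condition, and show that log-concavity of the bid itself is not enough. With correlated values, perfectly informative data has a single peak whenever there are two user types, each with its own log-concave law of the log bid, or the log value and log bid are jointly log-concave. The two-type result fails for three types. Against independent lognormal, gamma or Weibull competition, an advertiser who already distinguishes $m$ segments values further data along a curve with at most $m$ peaks, and this is tight. In the log-concave cases the budgets at which she will buy the data form an interval, even if the fee is paid out of the budget.
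\end{abstract}

\section{Introduction}

A firm that sells audience data would like to know which advertisers to call. A corner bakery spends too little for better targeting to matter much. A national chain may spend so much that it wins nearly every impression worth having, with or without the data. One suspects that the best customers lie in between and form a single band of budgets. Is this so? Or can a data set be worth a lot to small and to large advertisers, and little to those in the middle?

Bhawalkar, Hummel and Vassilvitskii \cite{BHV} introduced a model for valuing targeting data in second price auctions, and showed by example that the value can fall as the budget grows. We ask what shape this curve has. It is a difference of two concave functions, and without assumptions it can have any number of peaks. We show that the shape is governed by the distribution of the highest competing bid, which we call the {\em price}, viewed on a logarithmic scale. Our results are as follows.

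{\em Budgets and Price Levels} (Sections \ref{sec:model} and \ref{sec:dual}). The curve has as many peaks as the value of the data to an unconstrained advertiser, plotted against a factor that inflates all prices.

{\em Independent Private Values} (Sections \ref{sec:ipv} and \ref{sec:exact}). If the log price has a log-concave density, every first data source has a single-peaked value. Among continuous densities we characterize exactly those with this property. A truncated normal price can give two peaks, while a lognormal price cannot.

{\em Correlated Values} (Section \ref{sec:correlated}). In the budget model of \cite{BHV} the data reveals which of two types a user has, and each type has its own price distribution. We prove that there is a single peak whenever both log prices have log-concave densities, with no relation assumed between them. The same holds when the data reveals the value, and the log value and log price are jointly log-concave. Three types with uniform prices can give two peaks.

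{\em Existing Data} (Section \ref{sec:existing}). For independent lognormal, gamma or Weibull prices, the largest possible number of peaks equals the number of segments the advertiser can already tell apart.

{\em Who Buys the Data} (Section \ref{sec:buyers}). In the log-concave cases above, the buyers at any posted fee form an interval of budgets, whatever part of the fee comes out of the budget. We locate the best customer explicitly in a lognormal model.

\subsection{Related Work}

The closest work is \cite{BHV}. Its Theorem 3.5 proves non-monotonicity in the budget, and its Theorem 3.7 concerns single-peakedness in the {\em prior} for an advertiser with no budget. We know of no earlier result that restricts the shape of the budget curve. Later work on targeting, such as \cite{BBX,TMP}, mostly studies the seller's design problem. Optimal bidding under a budget, by dividing all values by one multiplier, is well understood \cite{BBW}. The value of data under a capacity constraint is studied through regret bounds in \cite{AJS}.

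In decision analysis, \cite{Hilton} observes that the value of information has no general monotone relation to wealth, and \cite{CGS} ranks information purchases by which investors accept them. Information is worth most near indifference, and less as the preference for one action strengthens \cite{Delquie}; see also \cite{KMS}. For a single known price, this is the single-peakedness of the function $T$ in Section \ref{sec:ipv}. With a random price the advertiser faces a mixture of such problems, and mixtures of single-peaked functions need not be single-peaked.

We borrow several tools. Lemma \ref{l:dual} is a one-dimensional form of Toland's duality for differences of convex functions \cite{Toland}. We use theorems of Ibragimov \cite{Ibragimov} and Pr\'ekopa \cite{Prekopa}, and the variation diminishing property \cite{Karlin}. The mixing argument in Theorem \ref{t:exact} is in the spirit of the diffidence theorem of Gollier and Kimball (see \cite{Gollier}) and of \cite{QS}. The correlated case needs one further inequality, Lemma \ref{l:inf}, which we have not seen stated.

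\section{Preliminaries}
\label{sec:model}

An advertiser bids for an impression of value $v \geq 0$ in a second price auction. The price $p>0$ has density $f$. Both $v$ and $p$ have finite means, and $\bar v = E[v]$. The advertiser sees her existing data $X$, and a data source would also show her a signal $Y$. We say that she has {\em no existing data} if $X$ is constant. In the independent private value (IPV) setting, $p$ is independent of $(v,X,Y)$.

We write $I = ND$ when she sees only $X$, and $I = D$ when she sees $(X,Y)$. Her bid $b$ may depend on what she sees and may be randomized. As in \cite{BHV}, a budget $B \geq 0$ limits her expected payment per auction, so her utility is
\begin{equation*}
u_I(B) = \sup \left\{ E[(v-p)\one_{p \leq b}] \; : \; E[p \one_{p \leq b}] \leq B \right\}.
\end{equation*}
The {\em value of the data} is $V(B) = u_D(B) - u_{ND}(B)$.

A function $h$ on an interval has {\em at least $m$ peaks} if there are points $a_0 < \dots < a_{2m-2}$ such that $h(a_i) < \min\{h(a_{i-1}), h(a_{i+1})\}$ for every odd $i$. It is {\em single-peaked} if it does not have two peaks. This is the same as quasiconcavity, so it allows monotone functions and is preserved by pointwise limits.

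A function $h \geq 0$ is log-concave if $\ln h$ is concave, with $\ln 0 = -\infty$. A random vector is {\em log-concave} if it has a log-concave density. The density of $\ln p$ is $g(z) = e^z f(e^z)$. It is log-concave when $p$ is uniform, lognormal, gamma, Weibull or Pareto, and when $p$ is the largest of several independent draws from one such law. We use two classical facts.
\begin{itemize}
\item The convolution of a log-concave density with a single-peaked density is single-peaked \cite{Ibragimov}.
\item Integrating some of the variables out of a log-concave function leaves a log-concave function \cite{Prekopa}.
\end{itemize}

\section{Budget Basics}

We first remove the budget from the problem, and then treat independent private values.

\subsection{Budgets and Price Levels}
\label{sec:dual}

Imagine an advertiser with no budget who faces prices inflated by a factor $\lambda > 0$. Her utility and her value for the data are
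\begin{equation*}
\Psi_I(\lambda) = \sup_b E[(v - \lambda p)\one_{p \leq b}], \qquad \Lambda(\lambda) = \Psi_D(\lambda) - \Psi_{ND}(\lambda).
\end{equation*}
A given budget generally has different shadow prices with and without the data, so $V$ is not simply $\Lambda$ with its axis relabeled. The two shadow prices do agree at the bottom of every valley, and this is enough.

\begin{lemma}\label{l:dual}
The functions $V$ on $[0,\infty)$ and $\Lambda$ on $[1,\infty)$ have the same supremum and the same number of peaks.
\end{lemma}
\begin{proof}
The function $u_I$ is nondecreasing, constant for $B \geq E[p]$, and concave because bids may be randomized. From the definitions,
\begin{equation}\label{e:conj}
\Psi_I(\lambda) = \sup_{B \geq 0} \, [u_I(B) - (\lambda-1)B] \qquad (\lambda \geq 1).
\end{equation}
Since $\Psi_I(\lambda) \leq E(v-\lambda p)^+ \to 0$ as $\lambda \to \infty$, it follows that $u_I$ is continuous at $0$, with $u_I(0)=0$. Concave duality then gives $u_I(B) = \inf_{\lambda \geq 1} [\Psi_I(\lambda) + (\lambda-1)B]$.

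Call $(B,\lambda)$ {\em matched for $I$} if $B$ attains the supremum in (\ref{e:conj}), that is, if $\lambda - 1$ is a supergradient of $u_I$ at $B$. Every $B>0$ and every $\lambda \geq 1$ belongs to a matched pair, and two pairs matched for the same $I$ satisfy $(B-B')(\lambda-\lambda') \leq 0$. By (\ref{e:conj}),
\begin{equation}\label{e:match}
V(B) \leq \Lambda(\lambda) \text{ if matched for } ND, \qquad V(B) \geq \Lambda(\lambda) \text{ if matched for } D.
\end{equation}
Thus the suprema are equal.

Suppose $B_0 < \dots < B_{2m-2}$ exhibit $m \geq 2$ peaks of $V$. All are positive, since $V \geq 0 = V(0)$. Move each odd point to a minimizer of $V$ between its two neighbors. For odd $i$, choose $\lambda_i$ matched to $B_i$ for $D$. As $B_i$ is a local minimum of $V$, for all $B$ near $B_i$ we have
\begin{equation*}
u_{ND}(B) - u_{ND}(B_i) \leq u_D(B) - u_D(B_i) \leq (\lambda_i - 1)(B - B_i).
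\end{equation*}
By concavity the pair is also matched for $ND$, so $\Lambda(\lambda_i) = V(B_i)$. For even $i$, choose $\lambda_i$ matched to $B_i$ for $ND$, so that $\Lambda(\lambda_i) \geq V(B_i)$. All the pairs are matched for $ND$, hence $\lambda_0 \geq \lambda_1 \geq \cdots$. At each odd point $\Lambda$ is strictly smaller than at both neighbors. So the $\lambda_i$ are strictly decreasing and exhibit $m$ peaks of $\Lambda$.

Conversely, suppose $\lambda_0 < \dots < \lambda_{2m-2}$ exhibit $m$ peaks of $\Lambda$, with the odd points moved to local minima. For odd $i$, choose $B_i$ matched to $\lambda_i$ for $ND$. For $\lambda$ near $\lambda_i$,
\begin{equation*}
\Psi_D(\lambda) - \Psi_D(\lambda_i) \geq \Psi_{ND}(\lambda) - \Psi_{ND}(\lambda_i) \geq -(\lambda - \lambda_i)B_i.
\end{equation*}
Thus $\lambda_i$ minimizes the convex function $\Psi_D(\lambda) + (\lambda-1)B_i$, and the pair is also matched for $D$. For even $i$, choose $B_i$ matched to $\lambda_i$ for $D$. As before, (\ref{e:match}) shows that the $B_i$ exhibit $m$ peaks of $V$.
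\end{proof}

\subsection{Independent Private Values}
\label{sec:ipv}

Let $w_0 = E[v \mid X]$ and $w = E[v \mid X,Y]$ be the advertiser's estimates of her value without and with the data. In the IPV setting she bids her estimate divided by $\lambda$, so
\begin{equation}\label{e:T}
\Lambda(\lambda) = E[T(\lambda p)], \qquad \text{where } T(x) = E(w-x)^+ - E(w_0-x)^+ .
\end{equation}
Here $T(x)$ is the value of the data at a known price $x$. Since $w$ and $w_0$ have the same mean, $0 \leq T(x) \leq \min\{x, E(w-x)^+\}$. By dominated convergence, $\Lambda(\lambda) \to 0$ both as $\lambda \to 0$ and as $\lambda \to \infty$.

Some assumption on the prices is needed even for the simplest data.

\begin{observation}\label{o:many}
In the IPV setting with no existing data, let the data reveal whether the value is $0$ or $2$, each equally likely. For a suitable price density, $V$ has as many peaks as we please.
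\end{observation}
\begin{proof}
Here $T(x)$ equals $T_1(x) = \frac12 (1 - |x-1|)^+$. Let $p = R^{-j}Q$, where $j$ is uniform on $\{1,\dots,m\}$ and $Q$ is independent and uniform on $[\frac12,1]$. With $\Lambda_1(\lambda) = E[T_1(\lambda Q)]$, we have $m\Lambda(\lambda) = \sum_{j=1}^m \Lambda_1(\lambda R^{-j})$. This sum is at least $\Lambda_1(1) > 0$ at each $\lambda = R^j$, while its value at each $\lambda = R^{j+1/2}$ tends to $0$ as $R \to \infty$. Now apply Lemma \ref{l:dual}.
\end{proof}

\begin{theorem}\label{t:ipv}
In the IPV setting with no existing data, suppose $\ln p$ is log-concave. Then for every data source, $V$ is single-peaked. Moreover, $\lambda^{-\theta}\Lambda(\lambda)$ is single-peaked for every $\theta \in [0,1]$.
\end{theorem}
\begin{proof}
As $w_0 = \bar v$, we have $T(x) = E(x-w)^+$ for $x \leq \bar v$ and $T(x) = E(w-x)^+$ for $x \geq \bar v$. On $[0,\bar v]$ the function $T$ is convex with $T(0)=0$, so $T(x)/x$ is nondecreasing. On $[\bar v,\infty)$ it is nonincreasing. Hence $K(t) = e^{-\theta t} T(e^t)$ is bounded and single-peaked. Putting $\lambda = e^{-y}$ in (\ref{e:T}) gives
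\begin{equation*}
\lambda^{-\theta}\Lambda(\lambda) = \int K(z-y) \, e^{\theta z} g(z) \, dz.
\end{equation*}
The function $e^{\theta z}g(z)$ is log-concave, and it is integrable because $E[p] < \infty$. If we restrict $K$ to $[-R,R]$, the integral is single-peaked in $y$ by Ibragimov's theorem. Letting $R \to \infty$ proves the second claim. The first follows from the case $\theta = 0$ and Lemma \ref{l:dual}.
\end{proof}

The logarithm appears because a budget acts on bids by multiplication. On a log scale, tightening the budget slides the range of prices at which the data matters across a fixed competitive landscape. The example in \cite{BHV} has uniform prices, so the decline found there is never followed by a second rise.

\subsection{Which Price Distributions Give One Peak}
\label{sec:exact}

We now find all continuous densities for which the first conclusion of Theorem \ref{t:ipv} holds. Let $s(b) = \int_0^b p f(p) \, dp$ be the expected payment of a bid $b$, and let $k(b) = b s'(b) = b^2 f(b)$, with $k(0)=0$. The condition is that $k(b)$ be concave as a function of the pair $(b, s(b))$, in the sense of Jensen's inequality.

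\begin{theorem}\label{t:exact}
In the IPV setting with no existing data, fix a density $f$ that is continuous on $(0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(a)] $V$ is single-peaked for every distribution of the estimate $w$.
\item[(b)] $V$ is single-peaked whenever $w$ takes at most three values.
\item[(c)] If $b>0$, and $Z \geq 0$ takes finitely many values and satisfies $E[Z] = b$ and $E[s(Z)] = s(b)$, then $E[k(Z)] \leq k(b)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Delta_w(\mu) = E[s(\mu w)] - s(\mu \bar v)$ be the extra spending that the data causes when the advertiser bids $\mu$ times her estimate. Differentiating (\ref{e:T}) gives $\Lambda'(\lambda) = -\Delta_w(1/\lambda)$. By Lemma \ref{l:dual}, $V$ has two peaks exactly when
\begin{equation}\label{e:cross}
\Delta_w(\mu_1) < 0 < \Delta_w(\mu_2) \quad \text{for some } \mu_1 < \mu_2
\end{equation}
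with $\mu_2 \leq 1$. Since $\Delta_{cw}(\mu) = \Delta_w(c\mu)$, rescaling $w$ lets us ignore the restriction $\mu_2 \leq 1$. Among distributions with a common mean, $\Delta_w$ is linear in the distribution of $w$. If $w$ takes finitely many values, then
\begin{equation}\label{e:deriv}
\mu \Delta_w'(\mu) = E[k(\mu w)] - k(\mu \bar v).
\end{equation}

Clearly (a) implies (b). Suppose (c) fails for some $Z$ and $b$. Maximize $E[k(Z)]$ over distributions on the same support that satisfy the two constraints in (c). Counting total mass, this linear program has three equality constraints, so it has an optimal solution with at most three atoms. Let $w$ have this distribution. Then $\Delta_w(1) = 0$, and $\Delta_w'(1) > 0$ by (\ref{e:deriv}). So (\ref{e:cross}) holds and (b) fails.

Finally suppose (a) fails, so that (\ref{e:cross}) holds for some $w$. We may assume $w$ takes finitely many values, by replacing it with its conditional expectation on a fine enough finite partition; this keeps the mean, and $s$ is bounded and continuous. Note that $s(\mu_1 \bar v) > 0$, because $\Delta_w(\mu_1)<0$. Let $w'$ equal $M$ with probability $\bar v/M$ and $0$ otherwise. For large $M$ and all $\mu \geq \mu_1$,
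\begin{equation*}
\Delta_{w'}(\mu) \leq \bar v E[p]/M - s(\mu_1 \bar v) < 0 .
\end{equation*}
The ratio $h = -\Delta_w/\Delta_{w'}$ is differentiable on $[\mu_1,\mu_2]$, and $h(\mu_1) < 0 < h(\mu_2)$. Apply the mean value theorem between the last zero of $h$ and $\mu_2$. This gives a point $\mu^*$ with $h(\mu^*) > 0$ and $h'(\mu^*) > 0$.

Let $w''$ be the mixture of $w$ and $w'$ with weights in the ratio $1 : h(\mu^*)$. Then
\begin{equation*}
\Delta_{w''}(\mu) = -\Delta_{w'}(\mu) \, \frac{h(\mu) - h(\mu^*)}{1 + h(\mu^*)},
\end{equation*}
which vanishes at $\mu^*$ and has a positive derivative there. By (\ref{e:deriv}), $Z = \mu^* w''$ and $b = \mu^* \bar v$ violate (c).
\end{proof}

Up to the mode of the log price, the hypothesis of Theorem \ref{t:ipv} is also necessary. For smooth $f$, let $\varepsilon(b) = 1 + b f'(b)/f(b)$. This is the slope of $\ln g$ at $\ln b$, so $\ln p$ is log-concave exactly when $\varepsilon$ is nonincreasing.

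\begin{corollary}\label{c:necessary}
Let $f$ be positive and continuously differentiable on $(0,\infty)$. If the conditions of Theorem \ref{t:exact} hold, then $\max\{\varepsilon,0\}$ is nonincreasing. If in addition $\ln p$ is symmetric about some point, then those conditions hold if and only if $\ln p$ is log-concave.
\end{corollary}
\begin{proof}
Consider two estimates with mean $1$, and let $\delta \to 0$. If $w = 1 \pm \delta$ with equal probability, then
\begin{equation*}
2\Delta_w(\mu)/\delta^2 \to \mu^2 s''(\mu) = \mu^2 f(\mu)\varepsilon(\mu).
\end{equation*}
If $w = 1/\delta$ with probability $\delta^2/(1-\delta+\delta^2)$ and $w = 1-\delta$ otherwise, then, as $s$ is bounded,
\begin{equation*}
\Delta_w(\mu)/\delta \to -\mu s'(\mu) = -\mu^2 f(\mu).
\end{equation*}
By mixing the two, for every $\kappa > 0$ the function $\mu^2 f(\mu)(\varepsilon(\mu) - \kappa)$ is a pointwise limit of positive multiples of functions $\Delta_w$. If $\mu_1 < \mu_2$ and $\varepsilon(\mu_2) > \max\{\varepsilon(\mu_1),0\}$, then a $\kappa$ strictly between these two numbers yields (\ref{e:cross}) for some $w$. This proves the first claim.

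If $g$ is symmetric, then $(\ln g)'$ is odd about the center. So $\min\{\varepsilon,0\}$ is nonincreasing along with $\max\{\varepsilon,0\}$, and hence so is $\varepsilon$. The converse is Theorem \ref{t:ipv}.
\end{proof}

In particular, the usual regularity assumptions of auction theory do not suffice. Let $p$ be normal with mean $a>0$ and variance $\sigma^2$, conditioned to be positive. Its density is log-concave, so it has a monotone hazard rate. But $\varepsilon(b) = 1 + b(a-b)/\sigma^2$ is positive and increasing on $(0,a/2)$. Hence some data source with three segments has two peaks.

\section{Correlated Value Setting}
\label{sec:correlated}

When prices are correlated with values, the best uninformed bid is no longer proportional to $1/\lambda$, and $\Lambda$ is no longer a convolution. It is instead the minimum, over bids, of the loss from overpaying plus the loss from missing good impressions. Under our assumptions each loss will be log-concave, but a sum of log-concave functions need not even be single-peaked. The next lemma shows that taking the minimum repairs this.

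\begin{lemma}\label{l:inf}
Let $A, C : \R^n \times \R \to [0,\infty)$ be log-concave. For each $\omega \in \R^n$, suppose $A(\omega,r)$ and $C(\omega,r)$ are continuous in $r$, that $A$ is nondecreasing in $r$ with limit $0$ at $-\infty$, and that $C$ is nonincreasing in $r$ with limit $0$ at $+\infty$. Then $\Gamma(\omega) = \inf_r \, [A(\omega,r) + C(\omega,r)]$ is log-concave.
\end{lemma}
\begin{proof}
For numbers $a, c \geq 0$ we have $a + c = \inf_{0<\alpha<1} \max\{a/\alpha, \, c/(1-\alpha)\}$. Fix $\omega$ and $\alpha$, and put $a(r) = A(\omega,r)/\alpha$ and $c(r) = C(\omega,r)/(1-\alpha)$. We claim that
\begin{equation*}
\inf_r \max\{a(r),c(r)\} = \sup_r \min\{a(r),c(r)\}.
\end{equation*}
Monotonicity gives $\min\{a(r'),c(r')\} \leq \max\{a(r),c(r)\}$ for all $r$ and $r'$. If the two graphs meet, this gives equality. If they do not meet, one function is always the larger. That function tends to $0$ at one end, so both sides are $0$.

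Exchanging the infima over $r$ and $\alpha$, we obtain
\begin{equation*}
\Gamma(\omega) = \inf_{0<\alpha<1} \; \sup_r \; \min\left\{ \frac{A(\omega,r)}{\alpha}, \frac{C(\omega,r)}{1-\alpha} \right\}.
\end{equation*}
Concavity is preserved by a pointwise infimum, and by maximizing over one of the variables of a jointly concave function. Applying this to $\ln A$ and $\ln C$ shows that $\ln \Gamma$ is concave.
\end{proof}

We allow existing data $X \in \R^d$. The case $d=0$ of (i) below is the budget model of \cite{BHV}.

\begin{theorem}\label{t:corr}
Suppose the data reveals $v$, and that one of the following holds.
\begin{enumerate}
\item[(i)] The value is either $v_L$ or $v_H$, and conditional on each of these, $(X, \ln p)$ is log-concave.
\item[(ii)] The vector $(X, \ln v, \ln p)$ is log-concave.
\end{enumerate}
Then $\Lambda$ is a log-concave function of $\ln \lambda$. In particular, $V$ is single-peaked.
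\end{theorem}
\begin{proof}
With the data, $\Psi_D(\lambda) = E(v-\lambda p)^+$. Therefore
\begin{equation}\label{e:regret}
\Lambda(\lambda) = \inf_{b(X)} E\left[ (\lambda p - v)^+ \one_{p \leq b} + (v - \lambda p)^+ \one_{p > b} \right].
\end{equation}
Write $\lambda = e^{-y}$, $p = e^{y+t}$ and $b = e^{y+r}$. Then $\lambda p = e^t$, and the advertiser wins when $t \leq r$.

In case (ii), let $\rho(x,u,z)$ be the density of $(X,\ln v,\ln p)$, and set
\begin{align*}
A(x,y,r) &= \iint \one_{t \leq r} \, (e^t - e^u)^+ \rho(x,u,y+t) \, du \, dt, \\
C(x,y,r) &= \iint \one_{t > r} \, (e^u - e^t)^+ \rho(x,u,y+t) \, du \, dt.
\end{align*}
The infimum in (\ref{e:regret}) can be taken separately for each $x$. There is no difficulty with measurability, since by continuity we may restrict $r$ to the rationals. Thus
\begin{equation}\label{e:gamma}
\Lambda(e^{-y}) = \int \inf_r \, [A(x,y,r) + C(x,y,r)] \, dx.
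\end{equation}
The function $\ln(e^t - e^u) = t + \ln(1 - e^{u-t})$ is concave on $\{t > u\}$, and likewise with $t$ and $u$ exchanged. So both integrands are log-concave in $(x,y,r,u,t)$, and $A$ and $C$ are log-concave by Pr\'ekopa's theorem.

In case (i), take $v_L < v_H$. Let $\rho_L$ and $\rho_H$ be the conditional densities of $(X,\ln p)$, each multiplied by the probability of its type, and set
\begin{align*}
A(x,y,r) &= \int \one_{t \leq r} \, (e^t - v_L)^+ \rho_L(x,y+t) \, dt, \\
C(x,y,r) &= \int \one_{t > r} \, (v_H - e^t)^+ \rho_H(x,y+t) \, dt.
\end{align*}
These are log-concave for the same reason. The loss in (\ref{e:regret}) at $x$ is at least $A + C$, with equality when $v_L \leq e^r \leq v_H$. Below this range $A = 0$, and above it $C = 0$, so moving $r$ to the nearest point of the range does not increase $A+C$. Hence (\ref{e:gamma}) holds here too.

In both cases $A$ and $C$ are finite everywhere. Indeed, the densities multiplied by $p$ or by $v$ are log-concave and integrable, and such functions decay exponentially. The remaining hypotheses of Lemma \ref{l:inf} are then immediate, with $\omega = (x,y)$. So the integrand in (\ref{e:gamma}) is log-concave in $(x,y)$, and one more use of Pr\'ekopa's theorem shows that $\Lambda(e^{-y})$ is log-concave in $y$. Lemma \ref{l:dual} completes the proof.
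\end{proof}

The valuable users may be more expensive or cheaper than the others, and the two price densities may cross any number of times. What matters in (i) is that a sensible bid overpays for only one type and misses bargains on only the other. A third type breaks this.

\begin{observation}\label{o:three}
With three types, each having a log-concave log price, the value of perfectly informative data can have two peaks, even with no existing data.
\end{observation}
\begin{proof}
Let the values be $0$, $1$ and $2$, equally likely, with prices uniform on $[\frac23,1]$, $[0,1]$ and $[0,\frac13]$ respectively. The loss in (\ref{e:regret}) is continuous in $b \in [0,1]$, so $\Lambda(\lambda) = 0$ exactly when some bid makes no mistakes. For $\lambda \geq 1$, the middle type forces this bid to be $1/\lambda$.

At $\lambda = 2$, the bid $\frac12$ wins every impression of value $2$ and none of value $0$, and makes no mistakes. At $\lambda = 1$, the bid $1$ pays for impressions of value $0$. At $\lambda = 4$, the bid $\frac14$ misses profitable impressions of value $2$. So $\Lambda(2) = 0 < \min\{\Lambda(1),\Lambda(4)\}$, and Lemma \ref{l:dual} applies.
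\end{proof}

\section{Working with Existing Data}
\label{sec:existing}

Theorem \ref{t:corr} allows existing data, but only of a log-concave kind. Advertisers often hold a few discrete segments instead. We now return to the IPV setting, and show that for standard price distributions each such segment accounts for at most one peak, however rich the new data may be.

\begin{theorem}\label{t:segments}
In the IPV setting, let $p$ be lognormal, gamma or Weibull. If the existing estimate $w_0$ takes at most $m$ values, then for every data source $V$ has at most $m$ peaks. For each such price distribution and each $m$, this bound is attained.
\end{theorem}
\begin{proof}
The function $T$ in (\ref{e:T}) is Lipschitz, with right derivative $T'(x) = \Pr[w_0 > x] - \Pr[w > x]$. This is nonnegative below the smallest value of $w_0$, nonpositive above the largest, and nondecreasing between consecutive values. So $T'$ changes sign at most $2m-1$ times. Next,
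\begin{equation*}
\Lambda'(\lambda) = \lambda^{-2} \int_0^\infty x \, T'(x) f(x/\lambda) \, dx .
\end{equation*}
For each of the three families,
\begin{equation*}
f(x/\lambda) = \alpha(\lambda)\beta(x) e^{\phi(\lambda)\chi(x)},
\end{equation*}
where $\alpha$ and $\beta$ are positive and $\phi$ and $\chi$ are strictly increasing. For the lognormal, $\phi$ and $\chi$ are positive multiples of $\ln \lambda$ and $\ln x$. For the other two, they are positive multiples of $-\lambda^{-c}$ and $x^c$ for some $c>0$. Such a kernel is totally positive, and integrating against a totally positive kernel cannot increase the number of sign changes \cite[Chapter 5]{Karlin}. Thus $\Lambda'$ changes sign at most $2m-1$ times on $(0,\infty)$.

Recall that $\Lambda \geq 0$ and that $\Lambda$ tends to $0$ at both ends of $(0,\infty)$. If it had $m+1$ peaks, it would rise to and fall from each of them, so $\Lambda'$ would change sign at least $2m+1$ times. The bound now follows from Lemma \ref{l:dual}.

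To attain it, let $w_0 = R^j$ with probability proportional to $R^{-j}$, for $j = 1,\dots,m$. Let $w$ be $0$ or $2w_0$ with equal probability. Then $\Lambda(\lambda)$ is proportional to $\sum_j \Lambda_1(\lambda R^{-j})$, where now $\Lambda_1(\lambda) = E[T_1(\lambda p)]$. As in Observation \ref{o:many}, this has $m$ peaks for large $R$.
\end{proof}

In this example an advertiser with a small budget uses the new data mainly to sort her best segment. As her budget grows, she finds a use for it again in each lower segment that she can afford to enter.

\section{Who Buys the Data}
\label{sec:buyers}

Single-peakedness says that the buyers at a posted fee form an interval of budgets, provided that the fee is paid separately. If it comes out of the advertising budget, the fee also tightens the constraint. Suppose that, per auction, a fee $c_1 \geq 0$ is paid separately and a fee $c_2 \geq 0$ is paid from the budget. The advertiser is willing to buy when
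\begin{equation*}
B \geq c_2 \quad \text{and} \quad u_D(B - c_2) - c_1 - c_2 \geq u_{ND}(B).
\end{equation*}

\begin{theorem}\label{t:buyers}
Under the hypotheses of Theorem \ref{t:ipv} or of Theorem \ref{t:corr}, for all $c_1, c_2 \geq 0$ the budgets at which the advertiser is willing to buy form an interval, possibly empty or unbounded.
\end{theorem}
\begin{proof}
Under either theorem, $\lambda^{-\theta}\Lambda(\lambda)$ is single-peaked for every $\theta \in [0,1]$. We first show that $J = \{\lambda \geq 1 : \Lambda(\lambda) \geq c_1 + c_2\lambda\}$ is an interval. If $c_2 = 0$ or $c_1 = 0$, use $\theta = 0$ or $\theta = 1$ respectively. Otherwise the weighted inequality of arithmetic and geometric means gives
\begin{equation*}
c_1 + c_2 \lambda = \max_{0<\theta<1} \left(\frac{c_1}{1-\theta}\right)^{1-\theta} \left(\frac{c_2}{\theta}\right)^{\theta} \lambda^\theta .
\end{equation*}
So $J$ is an intersection of upper level sets of single-peaked functions, and is an interval.

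We may assume $c_1 + c_2 > 0$, so that she does not buy at $B=0$. The function $\tilde u(B) = u_D(B-c_2) - c_1 - c_2$ is concave and nondecreasing on $[c_2,\infty)$, and its transform (\ref{e:conj}) is $\Psi_D(\lambda) - c_1 - c_2\lambda$. Suppose she is willing to buy at $B_0$ and $B_2$, but not at some $B_1$ between them. Repeat the first half of the peak argument in Lemma \ref{l:dual}, with $\tilde u$ in place of $u_D$. It gives $\lambda_0 > \lambda_1 > \lambda_2$ such that $\Lambda(\lambda) - c_1 - c_2\lambda$ is nonnegative at $\lambda_0$ and $\lambda_2$ and negative at $\lambda_1$. This contradicts the fact that $J$ is an interval.
\end{proof}

In a lognormal model the peak can be found exactly. Let $\Phi$ be the standard normal cdf.

\begin{observation}\label{o:lognormal}
In the IPV setting with no existing data, let $p$ and $w$ be lognormal with means $\bar p$ and $\bar v$, and let their logarithms have standard deviations $\tau>0$ and $\sigma>0$. Put $\nu = \sqrt{\sigma^2+\tau^2}$, and suppose $\bar v e^{\nu\tau/2} \geq \bar p$. Then $V$ is largest at
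\begin{equation*}
B^* = \bar p \, \Phi\left(-\frac{\nu+\tau}{2}\right), \qquad \text{where} \quad V(B^*) = \bar v \left( 2\Phi\left(\frac{\nu-\tau}{2}\right) - 1 \right).
\end{equation*}
\end{observation}
\begin{proof}
Let $x = \ln(\bar v/(\lambda \bar p))$. The exchange option formula \cite{Margrabe} gives
\begin{equation*}
\Psi_D(\lambda) = \bar v \, \Phi(x/\nu + \nu/2) - \lambda \bar p \, \Phi(x/\nu - \nu/2),
\end{equation*}
and the optimal bid spends $-\Psi_D'(\lambda) = \bar p \, \Phi(x/\nu - \nu/2)$. Without the data the same formulas hold with $\tau$ in place of $\nu$. So $\Lambda'(\lambda)$ has the sign of $x + \nu\tau/2$, and $\Lambda$ is largest at $\lambda^* = (\bar v/\bar p) e^{\nu\tau/2} \geq 1$. There both optimal bids spend $B^*$, so $(B^*,\lambda^*)$ is matched for both $D$ and $ND$. By Lemma \ref{l:dual} and (\ref{e:match}), $V(B^*) = \Lambda(\lambda^*)$ is the maximum. Substituting $x = -\nu\tau/2$ gives its value.
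\end{proof}

Winning every auction would cost $\bar p$. In this model the best customer has less than half that budget, and the more informative the data is, the smaller her budget.

\section{Conclusion}

We have shown that although the value of targeting data is not monotone in the budget, it rises and falls at most once under log-concavity assumptions on log prices, and we have identified how further peaks arise: from the shape of the price distribution, from a third correlated type, or from segments the advertiser already holds. Our results for correlated values require that the data reveal the value, and all of our results hold the competing bids fixed. Noisy data with correlated prices, and markets in which the competitors also choose whether to buy the data, remain to be understood.

\end{document}
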